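# Confusability and Temporal Order of Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery usually assumes that the observed distribution is faithful, so that its independences are exactly those forced by the underlying dag. Call several dags with hidden variables *confusable* if one faithful distribution can be generated by all of them. Confusable models have the same independences, and we ask whether the converse holds. The answer depends on temporal order. Models that have the same independences and admit a common ordering of the observables are always confusable, all at once. Without a common ordering the converse fails. There are $m!$ models on $2m+1$ observables, none implying any independence, of which no two generate a common faithful distribution with a density. The largest number of pairwise unconfusable models in a Markov equivalence class on $n$ observables is therefore $2^{\Theta(n\log n)}$. Finally, by a reduction from linear information inequalities, confusability of a finite list of models is undecidable, even when each model has one hidden variable and implies no independence.

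## 1 Introduction

How much of a causal structure can be recovered from observation depends on which structures can imitate one another. For fully observed dags the matter was settled in [Verma and Pearl 90]: two dags generate the same distributions exactly when they have the same pattern. That paper also took up *embedded causal models*, dags in which only some variables are observed. For these, equality of the observable independences is now well understood [Spirtes and Richardson 97], [Richardson and Spirtes 02]. It does not imply equality of the generated distributions, because hidden variables impose further equations [Robins 86], [Richardson et al 23] and inequalities [Pearl 95], [Evans 16], [Finkelstein et al 21], [Ansanelli et al 25].

Those results show that *some* distributions, often generic ones, separate two models with the same independences. The usual guarantees of causal discovery are of a stronger kind, since they hold for *every* faithful distribution. We ask whether the additional constraints can ever give a guarantee of that kind.

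Formally, a *model* is a dag $D$ whose nodes include a set $V$ of $n$ observables. A *theory* on $D$ gives each node a standard Borel state space and a conditional distribution given its parents. The model *generates* $P$ if $P$ is the margin on $V$ of some theory. Such a $P$ is *faithful* if $a$ and $b$ are dependent given $S$ whenever they are d-connected given $S$, for all $a,b\in V$ and $S\subseteq V-ab$. It is *finite* if each observable takes finitely many values. Two models are *Markov equivalent* if they have the same d-separations over $V$. A model *admits* an ordering of $V$ if every observable comes after its observable ancestors.

**Definition 1 (Confusability)** *A family of models over $V$ is confusable if some finite distribution is generated by, and faithful to, every member.*

For fully observed dags this is the weak faithful indistinguishability of [Spirtes et al 93, Chapter 4], where it is shown to coincide with Markov equivalence. We know of no treatment of the embedded case that requires the distribution to be generated by each model, as well as to have the right independences.

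```
       u1        u2                      u1        u2
     ↙    ↘    ↙    ↘                  ↙    ↘    ↙    ↘
  b0 → a1 → b1 → a2 → b2            b0 → a2 → b2 → a1 → b1

           (a)                               (b)
```

Figure 1: Two unconfusable models. The $u$'s are hidden. Each $a_i$ has every observable to its left as a parent; the longer links are not drawn.

As an example, read Figure 1 as two accounts of an adaptive trial. Each treatment $a_i$ is chosen in view of the record so far, and consecutive responses $b_i$ share a hidden disturbance. The accounts disagree about which round came first. Neither implies any independence, so both have the complete undirected graph as their pattern. Yet the difference of conditional mutual informations

$$I(a_2;b_1\mid b_0a_1)-I(a_1;b_2\mid b_0a_2)$$

is positive in every finite faithful distribution of (a), and negative in every finite faithful distribution of (b). We shall see that such an example is impossible unless the two models disagree about order.

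Section 2 associates some elementary distributions with a Markov equivalence class. Section 3 uses them to confuse all members that admit a given ordering. Section 4 extends Figure 1 to a family of $m!$ models, and Section 5 proves undecidability. Section 6 draws the consequences for recovering models from data.

## 2 Stable Walks of Causal Models

Two hybrid graphs on $V$ summarize a model $D$. Its *projection* $D^*$ has $x\to y$ if $D$ has a directed path from $x$ to $y$ whose interior nodes are hidden. It has $x\leftrightarrow y$ if some hidden node has such paths to both $x$ and $y$. Replacing each bidirected link of $D^*$ by a hidden common cause gives a model Markov equivalent to $D$ [Verma 93], [Evans 16].

The *maximal ancestral graph* (MAG) $M(D)$ links two observables when no set of observables d-separates them. The link is $x\to y$ if $x$ is an ancestor of $y$, and $x\leftrightarrow y$ if neither is an ancestor of the other. Thus $M(D)$ is determined by $D^*$, contains its directed links, and has the same ancestor relation. Every MAG is *ancestral*: a link between a node and one of its descendants has no arrowhead at the former.

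A *walk* is a nonempty sequence of nodes, repetitions allowed, in which consecutive nodes are adjacent. An interior position is a *collider* if its two links meet head-to-head. A walk with ends outside $S$ is *$S$-open* if its colliders are exactly the positions occupied by nodes of $S$. We use four known facts.

**(F1)** Nodes $a,b$ are d-connected given $S$ in $D$ if and only if an $S$-open walk joins them in $M(D)$ [Richardson and Spirtes 02], [Koster 02].

**(F2)** Nodes $x,y$ are adjacent in $M(D)$ if and only if $D^*$ has an *inducing path* between them, that is, a path whose interior nodes are all colliders and ancestors of $x$ or $y$ [Verma and Pearl 90, Lemma 3].

**(F3)** Two Markov equivalent MAGs have the same adjacencies. Let $z_k,\dots,z_1,x,y$ be a path with $k\ge1$ and with $z_k$ not adjacent to $y$. Suppose that in both graphs each of $z_1,\dots,z_{k-1}$ is a collider on the path and a parent of $y$. Then $x$ is a collider on the path in both graphs or in neither [Spirtes and Richardson 97].

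**(F4)** Two Markov equivalent MAGs are joined by a sequence of equivalent MAGs in which each step changes one link $x\to y$ into $x\leftrightarrow y$, or conversely [Zhang and Spirtes 05], [Tian 05].

Fix a Markov equivalence class. Its MAGs have the same walks, and we single out those on which they also agree about colliders.

**Definition 2 (Stable Walk)** *A walk is stable if it has the same collider positions in every MAG of the class.*

The first lemma shows that there are enough stable walks. Its second part is a version for walks of the result on paths of definite status in [Zhang 08].

**Lemma 1** *(1) In any MAG of the class, a shortest directed path from one node to another is stable. (2) If $a$ and $b$ are d-connected given $S$, then a stable $S$-open walk joins them.*

**Proof:** (1) Nodes two steps apart on the path are not adjacent, since a link between them would point forward and shorten the path. Apply (F3) with $k=1$.

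(2) Let $\omega$ be a shortest walk between $a$ and $b$ that is $S$-open in at least one MAG of the class. A node of $S$ occurs at most once in $\omega$, for otherwise the part between two occurrences could be removed. It suffices to show that $\omega$ is open in every MAG of the class.

If it is not, (F4) gives MAGs $N,N'$ that differ only in the mark at $x$ of one link $xy$, with $\omega$ open in $N$ but not in $N'$. Both have an arrowhead at $y$ on that link. Let $N^+$ be the one containing $x\to y$. Read in a suitable direction, $\omega$ has a segment $z_1,x,y$ in which $x$ is a collider in exactly one of the two graphs. We construct a shorter walk that is open in $N$.

Suppose $z_1=y$, and replace the segment by a single $y$. If this position is an end of the new walk, there is nothing to check. Otherwise its two links both have arrowheads at $y$ when $y\in S$, and both have tails at $y$ when $y\notin S$. So the new walk is open.

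Suppose $z_1\ne y$. Then the link $z_1x$ has an arrowhead at $x$ in both graphs. Put $z_0=x$, and let $z_1,z_2,\dots$ be the entries of $\omega$ read backward from $x$. Let $k\ge1$ be least such that, in $N$, the entry $z_k$ is not both a collider and a parent of $y$. Such a $k$ exists because an end is not a collider. The nodes $z_1,\dots,z_{k-1}$ lie in $S$, so they differ from one another and from $x$, $y$ and $z_k$.

In $N^+$ we have $z_{k-1}\to y$, and the link $z_kz_{k-1}$ has an arrowhead at $z_{k-1}$. As $N^+$ is ancestral, $z_k$ is neither $y$ nor a child of $y$. If $z_k$ were not adjacent to $y$, then $z_k,\dots,z_1,x,y$ would be a path contradicting (F3). Hence there is a link $z_ky$, with an arrowhead at $y$.

Delete $z_{k-1},\dots,z_0$ from $\omega$ and use this link instead. The status of $y$ in $N$ is unchanged. If $z_k$ was a collider, it is not a parent of $y$, so it remains a collider. If $z_k$ was an interior non-collider, it can become a collider only if $N$ contains both $z_k\to z_{k-1}$ and $z_k\leftrightarrow y$. These links would also lie in $N^+$. This is clear when $z_k\neq x$; when $z_k=x$, the node $x$ occurs twice, so $x\notin S$ and $N=N^+$. Together with $z_{k-1}\to y$, they contradict the ancestral property. The shorter walk is therefore open in $N$. □

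Each stable walk carries a distribution that depends only on the class.

**Definition 3 (Walk Distribution)** *Cut a stable walk $\omega$ at its colliders into stretches, and draw an independent fair bit for each stretch. Give each collider the sum modulo 2 of the bits of its two stretches. Give every other position the bit of its stretch. In the distribution $P_\omega$, the value of an observable is the list, possibly empty, of the bits at its positions.*

For a directed path, $P_\omega$ gives one common fair bit to all nodes of the path. A single node counts as a shortest directed path, and receives a private bit.

If $\omega$ is $S$-open between $a$ and $b$, then $a$ and $b$ are dependent given $S$ under $P_\omega$. Indeed, $S$ reveals exactly the sums of consecutive stretch bits. Given these sums, the first and last bits are fair and determine each other.

Write $P\otimes Q$ for the distribution in which each observable reports its values in independent draws from $P$ and $Q$. A model that generates both factors generates the product. A conditional dependence present in either factor is present in the product.

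## 3 Models with a Common Order

A model need not generate $P_\omega$, because a link of its MAG may correspond only to an inducing path. The next lemma shows that an inducing path can do the work of a link, at the price of some extra bits that appear earlier in the order.

The device of adding hidden bits that later cancel comes from [Evans 21]. There it is used to make two "densely connected" variables equal while all others stay independent, and this is shown to be impossible for other pairs. We treat all inducing paths by allowing the other variables to become dependent, and recording where they do.

Given an ordering of $V$, the *rank* of a walk is the largest position, in that ordering, of any of its nodes.

**Lemma 2** *Let $D$ be a model in the class, and fix an ordering that it admits. For each stable walk $\omega$ there is a finite list $\pi_1,\dots,\pi_r$ of shortest directed paths of $M(D)$, each of smaller rank than $\omega$, such that $D$ generates*

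$$P_\omega\otimes P_{\pi_1}\otimes\cdots\otimes P_{\pi_r}.\tag{1}$$

*The list can be chosen to depend on $D$ only through $D^*$.*

**Proof:** Write $M=M(D)$. A *protocol* uses finitely many independent fair bits. Each is either a *coin* held by one observable, or a *key* held by the two ends of a bidirected link of $M$ or $D^*$. Each observable outputs a finite list of bits computed from its coins, its keys and its incoming messages. A *message* conveys one output bit of $x$ to $y$, where $x\to y$ in $M$. The rank of a key or message is the position of its later end.

Call a key *native* if its ends are joined by $\leftrightarrow$ in $D^*$, and a message native if $x\to y$ in $D^*$. If all keys and messages are native, then $D$ generates the output distribution. Each key is drawn at a hidden common ancestor, and each hidden node passes on everything it receives.

The distribution $P_\omega$ is the output of a protocol whose keys and messages lie on links of $\omega$. A stretch has no interior collider, so its links point away from a single position or from a single bidirected link. Its bit starts there, as a coin or a key, and spreads by messages. Colliders send nothing, so every bit sent is an output bit of its sender.

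We now remove the non-native items, using the following operation. Suppose $q$ is a proper ancestor of $z$ and can compute a bit $\beta$. Choose a parent $p$ of $z$ in $D^*$ that equals $q$ or descends from it, and a shortest directed path $\pi$ from $q$ to $p$ in $M$. To *relay* $\beta$ to $z$, pass it along $\pi$ by messages, let every node of $\pi$ append it to its output, and let $p$ send it to $z$ by a native message. If $\beta$ is fair and independent of the other outputs, this multiplies the output distribution by $P_\pi$.

*Messages.* Consider a non-native message $\mu$ from $x$ to $y$, and an inducing path between them in $D^*$. Since $x$ is an ancestor of $y$, so is every interior node of the path. By acyclicity the path ends with an arrowhead at $y$. Hence $D^*$ contains a path

$$q_1\leftrightarrow\cdots\leftrightarrow q_s\leftrightarrow y,\qquad s\ge1,$$

where the $q_i$ are proper ancestors of $y$, and either $q_1=x$ or $x\to q_1$. Place new native keys $k_1,\dots,k_s$ on its links. Put $k_0=\mu$, which $q_1$ either knows or receives by a native message. Let $q_i$ relay $\beta_i=k_{i-1}\oplus k_i$ to $y$. Then $y$ recovers $\mu=k_s\oplus\beta_1\oplus\cdots\oplus\beta_s$, and the old message can be dropped. Conditionally on all old coins and keys, the $\beta_i$ are independent and fair.

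*Keys.* Consider a non-native key on a link $x\leftrightarrow y$ of $M$. Neither end is an ancestor of the other, so an inducing path between them has the form

$$x\leftrightarrow q_1\leftrightarrow\cdots\leftrightarrow q_s\leftrightarrow y.$$

Place new native keys $k_0,\dots,k_s$ on its links. Let $F$ be the set of $i$ for which $q_i$ is an ancestor of $x$. Let $q_i$ relay $\beta_i=k_{i-1}\oplus k_i$ to $x$ if $i\in F$, and to $y$ otherwise. Both ends can now compute

$$\kappa=k_0\oplus\bigoplus_{i\in F}\beta_i=k_s\oplus\bigoplus_{i\notin F}\beta_i .$$

The map $(k_0,\dots,k_s)\mapsto(\kappa,\beta_1,\dots,\beta_s)$ is a bijection. So $\kappa$ can replace the old key, and the $\beta_i$ are again fair and independent of one another and of the old outputs.

Each step removes one non-native item, say of rank $j$. It multiplies the output by distributions $P_\pi$ with $\pi$ of rank less than $j$, and every non-native item it creates has rank less than $j$. Treating the items in decreasing order of rank, we reach a native protocol in finitely many steps. □

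Different models produce different extra factors in (1). Because these factors have lower rank, the models can be brought into agreement.

**Theorem 1** *A family of models that admit a common ordering is confusable if and only if its members are Markov equivalent.*

**Proof:** A common faithful distribution determines the d-separations, so the condition is necessary.

For sufficiency, let $\Omega$ consist of all shortest directed paths of all MAGs in the class, together with one stable open walk for each d-connection. By Lemma 1 this is a finite set of stable walks. There are finitely many projections on $V$, so one number $L$ bounds the length of the list in Lemma 2 for all members of the family and all $\omega\in\Omega$. Put

$$K=L|\Omega|+1,\qquad N(\omega)=K^{\,n-\operatorname{rank}\omega},\qquad P=\bigotimes_{\omega\in\Omega}P_\omega^{\otimes N(\omega)} .$$

Fix a member $D$, and go through $\Omega$ in decreasing order of rank. On reaching $\omega$, use the product (1) for $\omega$ just often enough to bring the number of copies of $P_\omega$ up to $N(\omega)$. This takes at most $N(\omega)$ uses. It is possible because the walks of higher rank have so far contributed at most

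$$L\,|\Omega|\,K^{\,n-\operatorname{rank}\omega-1}<N(\omega)$$

copies, and later steps contribute none. Thus $D$ generates $P$, after each observable rearranges its bits. Every d-connection is a dependence in some factor, so $P$ is faithful. □

The common ordering was used only to make the counts balance. With infinitely many copies they balance automatically.

**Theorem 2** *If observables may take infinite bit strings as values, then every Markov equivalence class has one faithful distribution that is generated by all its members.*

**Proof:** Let each model apply Lemma 2 with an ordering of its own, and use (1) countably infinitely often for each $\omega\in\Omega$. Whatever the model, the result is the product of countably infinitely many copies of each $P_\omega$, $\omega\in\Omega$. □

## 4 Models with Conflicting Orders

We next show that Theorem 1 needs the common ordering, and that Theorem 2 needs singular distributions. Say that $P$ *has a density* if it has one with respect to a product $\nu$ of $\sigma$-finite measures, one for each observable. This includes all discrete distributions and all distributions with a Lebesgue density. Positivity is not assumed.

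Take observables $b_0$ and $a_i,b_i$ for $1\le i\le m$. A permutation $\sigma$ of $\{1,\dots,m\}$, extended by $\sigma(0)=0$, determines the ordering

$$b_0,\ a_{\sigma(1)},\ b_{\sigma(1)},\ \dots,\ a_{\sigma(m)},\ b_{\sigma(m)} .$$

Let $T_\sigma(i)$ be the set of observables that precede $a_i$ in it.

**Definition 4 (Trial Model)** *In the model $D_\sigma$, the parents of $a_i$ are the members of $T_\sigma(i)$. The remaining links are $a_i\to b_i$ and $b_{\sigma(t-1)}\leftarrow u_t\to b_{\sigma(t)}$, for $1\le i,t\le m$, where the $u_t$ are hidden.*

Figure 1 is the case $m=2$. No trial model implies an independence. Each $a_i$ is adjacent to all earlier observables and to $b_i$. For $s<t$, the path $b_{\sigma(s)}\leftrightarrow\cdots\leftrightarrow b_{\sigma(t)}$ is inducing, since its interior nodes are parents of $a_{\sigma(t)}$. For $s\ge1$ it remains inducing when $a_{\sigma(s)}\to b_{\sigma(s)}$ is prefixed. All trial models are therefore Markov equivalent, and by Theorem 1 each generates a finite faithful distribution.

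For a distribution with density $p$ and any permutation $\tau$, put

$$\varphi_\tau=\prod_{i=1}^m p\big(a_i\mid T_\tau(i)\big).$$

Where a conditional density is undefined, any probability density may be used. Each $\varphi_\tau$ is almost surely positive and finite. The next lemma rests on the idea, familiar from [Robins 86], of running the same responses under a different treatment policy. Here the new policy is the one that the data would suggest if the order were $\tau$.

**Lemma 3** *Let $D_\sigma$ generate a distribution $P$ that has a density, and let $\tau\ne\sigma$. Then:*

*(1) $E_P[\varphi_\tau/\varphi_\sigma]\le1$.*

*(2) If $\varphi_\tau=\varphi_\sigma$ almost surely, then $P$ is not faithful.*

**Proof:** Fix a theory generating $P$. All parents of $a_i$ are observable, so we may take its conditional distribution to have density $p(a_i\mid T_\sigma(i))$. Let $\mu$ be the law of the hidden variables, and $R(db\mid a,u)$ the product of the conditional distributions of the $b_i$. Define the $\sigma$-finite measure

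$$\Lambda=\nu(da)\,\mu(du)\,R(db\mid a,u).$$

The joint law of the theory is $\varphi_\sigma\Lambda$.

Let $G$ be the graph in which the $a_i$ have their parents from $D_\tau$ and the $b_i$ have their parents from $D_\sigma$. It is acyclic and admits the ordering of $\tau$. The measure $\varphi_\tau\Lambda$ is the joint law of a theory on $G$, so it has total mass 1. Therefore

$$E_P[\varphi_\tau/\varphi_\sigma]=\int_{\{\varphi_\sigma>0\}}\varphi_\tau\,d\Lambda\le1 .$$

Under the hypothesis of (2), the probability measures $\varphi_\sigma\Lambda$ and $\varphi_\tau\Lambda$ agree on a set to which the first gives mass 1. They are therefore equal, and $G$ generates $P$.

Let $t$ be the first place where $\sigma$ and $\tau$ differ, and write $j=\tau(t)=\sigma(s)$, so that $s>t$. The responses sharing a hidden parent with $b_j$ are $b_{\sigma(s-1)}$ and, if $s<m$, $b_{\sigma(s+1)}$. Since $s-1\ge t$, neither belongs to the initial part on which the two orderings agree. Both therefore follow $b_j$ in the ordering of $\tau$.

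Consider a path from $b_j$ to $b_0$ in $G$. If it begins $b_j\leftarrow a_j$, it is blocked by $a_j$. Otherwise it enters, along an arrow, an observable later than $b_j$. To reach $b_0$ it must then have a collider later than $b_j$, and such a collider is not an ancestor of $a_j$. So $a_j$ d-separates $b_j$ from $b_0$ in $G$. Hence $P$ satisfies an independence that $D_\sigma$ does not imply. □

**Theorem 3** *If $\sigma\ne\tau$, no faithful distribution with a density is generated by both $D_\sigma$ and $D_\tau$.*

**Proof:** Suppose both generate $P$, and let $\ell=\varphi_\tau/\varphi_\sigma$. Part (1) of Lemma 3, applied in both directions, gives $E_P[\ell+1/\ell]\le2$. But $\ell+1/\ell\ge2$, with equality only at $\ell=1$. So $\ell=1$ almost surely, and part (2) applies. □

Together, Theorems 1 and 3 measure how far confusability falls short of Markov equivalence.

**Corollary 1** *The largest size of a family of Markov equivalent, pairwise unconfusable models on $n$ observables lies between $\lfloor (n-1)/2\rfloor!$ and $n!$. In particular it is $2^{\Theta(n\log n)}$.*

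**Proof:** Every model admits some ordering, and by Theorem 1 no two members of such a family admit the same one. For the lower bound take the trial models, adding an isolated observable when $n$ is even. □

## 5 Deciding Confusability

Markov equivalence has an efficient graphical criterion. We now show that confusability of a list of models has no effective criterion at all. In this section the observables are finite and logarithms are to base 2.

The building block is a model that compares two informations without implying any independence. It is a version, with sets in place of nodes, of the standard graph for the Verma constraint.

**Definition 5 (Comparison Model)** *Let $Z,A,B,C,E$ be disjoint subsets of $V$, all nonempty except possibly $Z$. List the observables in the order $Z,A,B,C,E$, followed by the rest. In the model $\Gamma(A,B,C,E\mid Z)$, each observable has all earlier observables as parents, except that no node of $E$ has a parent in $A\cup B$. One hidden root $u$ points to every node of $B\cup E$.*

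We omit $Z$ when it is empty. Other entropic inequalities for graphs of this kind appear in [Finkelstein et al 21].

**Lemma 4** *The model $\Gamma(A,B,C,E\mid Z)$ implies no independence, and every finite distribution it generates satisfies*

$$I(A;E\mid CZ)\le I(B;C\mid AZ).\tag{2}$$

**Proof:** The only nonadjacent pairs of observables have one node $e\in E$ and the other in $A\cup B$. They are joined by the inducing paths $b\leftrightarrow e$ and $a\to b\leftrightarrow e$, since $b$ is an ancestor of $e$ through $C$. Next,

$$I(A;E\mid CZ)\le I(A;u\mid CZ)\le I(AC;u\mid Z)=I(C;u\mid AZ)\le I(B;C\mid AZ).$$

The first step uses the independence of $E$ and $A$ given $uCZ$. The equality uses the independence of $u$ and $AZ$. The last step uses the independence of $C$ and $u$ given $ABZ$. □

The *reverse* model $\Gamma(C,E,A,B\mid Z)$ imposes the opposite inequality. Chains of comparison models can therefore carry an inequality in either direction.

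**Lemma 5** *Given a finite set $X$ of variables and integers $\lambda_S$ for $S\subseteq X$, one can compute a finite family of comparison models that is confusable if and only if $\sum_S\lambda_SH(S)<0$ for some finite distribution of $X$.*

**Proof:** *Normal form.* Put $\rho_x=\sum_{S\ni x}\lambda_S$ and

$$\Psi=\sum_S\lambda_SH(S)-\sum_x\rho_xH(x\mid X-x).$$

By [Chan 03], the inequality $\sum\lambda_SH(S)\ge0$ is valid if and only if all $\rho_x\ge0$ and $\Psi\ge0$ is valid. If some $\rho_x$ is negative, replace the input by the invalid inequality $-I(x;x')\ge0$. It now suffices to treat $\Psi$.

Add a variable $w$, and let $W=X\cup\{w\}$. For $x\in X$ and $Z\subseteq X-x$, put

$$t(x,Z)=I(x;W-xZ\mid Z)=H(x\mid Z)-H(x\mid W-x).$$

Order $X$, and let $S_{<x}$ be the part of $S$ before $x$. By the chain rule, every distribution of $W$ satisfies

$$\Psi=\sum_S\lambda_S\sum_{x\in S}\big[t(x,S_{<x})-t(x,X-x)\big].$$

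Repeating terms as needed, write this as

$$\Psi=\sum_{j\in J}t_j-\sum_{j\in J'}t_j,\qquad t_j=I(x_j;W_j\mid Z_j),\qquad W_j=W-x_jZ_j,$$

where $J,J'$ are disjoint sets of positive integers. By adding a common term we may assume that both are nonempty.

*The family.* The observables are $W$, new variables $c,f,g,z,q_0$, and new variables $e_j,q_j$ for each $j\in J\cup J'$. Let $Q=\{q_j:j\in J\}$ and $Q'=\{q_j:j\in J'\}$. Let $Y_j$ consist of $z$ and those $q_i$ for which $i<j$ and $i$ belongs to the same index set as $j$.

For each $j$ consider five informations. Each model in the table imposes that the information in the preceding row is at most the one in its own row. The last column is used in the converse.

| $i$ | information | model | marked pair |
|---|---|---|---|
| 0 | $I(x_j;W_j\mid cZ_j)$ | | |
| 1 | $I(e_j;c\mid x_jZ_j)$ | $\Gamma(x_j,e_j,c,W_j\mid Z_j)$ | $e_j,c$ |
| 2 | $I(q_j;x_jZ_j\mid e_j)$ | $\Gamma(e_j,q_j,x_jZ_j,c)$ | $q_j,x_j$ |
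| 3 | $I(Y_j;e_j\mid q_j)$ | $\Gamma(q_j,Y_j,e_j,x_jZ_j)$ | $z,e_j$ |
| 4 | $I(g;q_j\mid Y_j)$ | $\Gamma(Y_j,g,q_j,e_j)$ | $g,q_j$ |

The family contains these four models for each $j\in J$, and their reverses for each $j\in J'$. It also contains $\Gamma(g,f,z,q_0Q)$ and $\Gamma(z,Q',g,f)$, which impose

$$I(g;q_0Q\mid z)\le I(f;z\mid g)\le I(g;Q'\mid z).\tag{3}$$

*From confusability to a violation.* In a common faithful distribution, $I(g;q_0\mid zQ)>0$. Lemma 4 and the chain rule then give

$$\sum_{j\in J}I(x_j;W_j\mid cZ_j)\le I(g;Q\mid z)<I(g;q_0Q\mid z)\le I(g;Q'\mid z)\le\sum_{j\in J'}I(x_j;W_j\mid cZ_j).$$

So $\Psi<0$ for the conditional distribution given some value of $c$.

*From a violation to a distribution.* Suppose $\Psi<0$ for some finite distribution of $X$. By [Chan and Yeung 02], there is such a distribution in which every margin is uniform on its support. Put $\delta=n^2$. Taking a power under $\otimes$, we may assume

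$$-\Psi\ge(4\delta+1)(|J|+|J'|)+2\delta.\tag{4}$$

Append $4\delta$ private fair bits to each $x\in X$, which does not change $\Psi$. Let $w$ be a copy of all of $X$, and let the other observables be constant. Call this distribution $P_0$. Under $P_0$, the variable $x_j$ is uniform on the same number $N_j$ of values given each value of $Z_j$, and $t_j=\log N_j\ge4\delta$. From now on $t_j$ denotes this value.

Form $P$ from $P_0$ by appending independent fair bits, each shared by exactly two observables, as follows.

- Every pair of observables shares one bit.
- The marked pair in row $i$ shares $\lceil t_j\rceil+i\delta$ further bits if $j\in J$, and $\lfloor t_j\rfloor-i\delta$ further bits if $j\in J'$.
- The pair $f,z$ shares $\delta+\sum_{j\in J}(\lceil t_j\rceil+4\delta)$ further bits.

By the first item, $P$ has no conditional independences.

A shared bit contributes 1 to an information if its owners lie on opposite sides of the semicolon, and contributes 0 otherwise. The first item thus adds at most $n^2/4\le\delta-1$ to each information. Of the further bits, none affects row 0, and each other row is affected only by those of its own marked pair. The factor $P_0$ contributes $t_j$ to row 0, and nothing to the other rows or to (3). With (4), it follows that for every model of the family, $P$ satisfies (2) with a gap of at least 1.

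*Each model generates $P$.* Fix a member $\Gamma(A,B,C,E\mid Z)$. The nodes within each block are completely linked and have the same outside parents, so each block may be treated as one node. The observables outside the five blocks can be drawn last from their conditional distribution. Every shared bit that does not join $A$ to $E$ can be drawn by one owner and copied by the other, or else supplied by $u$.

A bit shared between $B$ and $C$ can also deliver one bit $\mu$ from $A$ to $E$. Block $B$ sets the shared bit to $\mu\oplus k$, where $k$ is a fresh fair bit of $u$. Block $C$ copies it, and $E$ recovers $\mu$ from $C$ and $u$. Since $k$ is used nowhere else, the shared bit is still fair and independent of everything else in $P$. We use these deliveries for the bits shared between $A$ and $E$.

It remains to generate $P_0$ and to count deliveries. There are three cases.

1. The model is not a row 1 model or the reverse of one. Then $W$ meets at most one of the five blocks, and that block draws its part of $P_0$.

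2. The model is $\Gamma(x_j,e_j,c,W_j\mid Z_j)$. Draw the $P_0$-components of $Z_j$ and then $x_j$. Use $\lceil t_j\rceil$ deliveries to send the index of $x_j$ among its $N_j$ possible values. Block $E$ then draws $W_j$ given $x_jZ_j$.

3. The model is $\Gamma(c,W_j,x_j,e_j\mid Z_j)$. Draw the $P_0$-component of $Z_j$. Block $B$ packs up to $\lfloor t_j\rfloor$ bits from $A$ into a number below $N_j$, and adds a fresh uniform component of $u$ modulo $N_j$. It takes the result as the index of $x_j$, and draws $W_j$ given $x_jZ_j$. Block $C$ reads $x_j$ from $w\in W_j$, and $E$ recovers the packed bits. The index is uniform and independent of $Z_j$ and of all shared bits. So this generates $P_0$ and supplies $\lfloor t_j\rfloor$ additional deliveries.

In each case the number of deliveries required is the left side of (2), rounded up. The number available is the right side, rounded down. At least one side is an integer and the gap is at least 1, so there are enough. Thus every member generates $P$. □

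It was recently proved that no algorithm decides, given integers $\lambda_S$, whether $\sum_S\lambda_SH(S)\ge0$ holds for all finite distributions [arXiv 26a]; see also [arXiv 26b]. The following theorem is the only place where we use that result.

**Theorem 4** *It is undecidable whether a finite family of models is confusable. This holds even for families in which each model has one hidden variable and implies no independence.*

**Proof:** By Lemmas 4 and 5, an algorithm for such families would decide the validity of linear information inequalities. □

## 6 Applications to the Synthesis of Causal Models

An investigator who has recovered the independences may hope to narrow the remaining candidates by testing further equations and inequalities. Theorem 1 limits what faithfulness can promise here. If the temporal order is known, then in every class there is a faithful distribution under which no candidate consistent with that order can be rejected. A guarantee of success must therefore rest on some other assumption, such as genericity of the parameters.

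When the order is what is in dispute, faithfulness can be enough. Suppose that a finite faithful distribution is generated by some trial model $D_\sigma$. For each permutation $\tau$, let

$$h(\tau)=\sum_{i=1}^m H\big(a_i\mid T_\tau(i)\big).$$

**Corollary 2** *The true permutation $\sigma$ is the unique minimizer of $h$.*

**Proof:** By Jensen's inequality and part (1) of Lemma 3,

$$h(\tau)-h(\sigma)=-E_P\log(\varphi_\tau/\varphi_\sigma)\ge-\log E_P[\varphi_\tau/\varphi_\sigma]\ge0 .$$

Equality throughout forces $\varphi_\tau=\varphi_\sigma$ almost surely, which part (2) excludes for $\tau\ne\sigma$. □

Minimizing the sample version of $h$ therefore recovers $\sigma$ almost surely in the limit, although the pattern contains no arrowhead. For $m=2$, the difference of the two scores is the statistic of Section 1.

This is a guarantee relative to a list of candidates, and it has to be. Take any MAG of a class and replace its bidirected links by hidden common causes. In the resulting model the protocol for every $P_\omega$ is native, so the model generates every product of walk distributions. By the proof of Theorem 1, it is confusable with each single member of the class. Confusability of pairs is thus not transitive, and Markov equivalence is exactly its transitive closure.

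Three questions are left open. The distribution in Theorem 1 has large state spaces and many zeros, and we do not know whether it can be made strictly positive. The exponents in the bounds of Corollary 1 differ by a factor of two. Finally, the families in Theorem 4 grow with the input, and we do not know whether confusability is decidable for two models.
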